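# Trickle or Burst? K-Step Retention Is Instance-Optimal for Streaming Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a fixed sampling budget should be spread over time in streaming federated learning. A full buffer can be renewed a little in every round, all at once every $K$ rounds, or by many other schedules. For realizable least squares, we prove that constant admission with $K$-step retention minimizes the relaxation time of the prediction error, up to a universal constant, among all data-oblivious policies with the same full buffer and budget. The guarantee holds separately for every collection of client distributions and every number of local steps. The constant depends on neither $K$ nor the dimension. The main step is a Lyapunov inequality for products of random matrices built from overlapping windows. It removes the factor $K^2$ lost by general comparisons between systematic and random scans. As a consequence, the affine projection algorithm inherits the per-sample guarantee of block Kaczmarz for every i.i.d. input distribution. Examples show that gradual renewal can be faster than burst renewal by a factor of order $K$, and that this can reverse when the update depends on the ages of the samples.

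## 1 Introduction

In streaming federated learning (FL), each client trains on a small buffer whose contents are replaced over time. Fresh samples are costly, so each sample serves for several rounds. Zhao and Liang [1] proposed to keep every sample for exactly $K$ rounds and to steer the admission rate toward a constant. Their design rests on an error bound that depends on the buffer occupancy, the number of distinct samples, and the imbalance of the reuse counts.

These quantities leave a basic choice open. Under $K$-step retention, the server may replace a $1/K$ fraction of the buffer in every round (a *trickle*), or the whole buffer every $K$ rounds (a *burst*). Both schedules keep the buffer full, buy samples at the same rate, and use each sample $K$ times. Up to boundary terms, the bound in [1] gives them the same value. Does one of them learn faster, and could a third schedule beat both?

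There is a reason to distrust the trickle. After many local steps the model nearly fits the buffer, so a round acts like a projection. A vector projected through $K$ angles of size $1/K$ turns through a unit angle but loses only about $1/K$ of its squared norm. A slowly changing buffer might likewise rotate the error without removing it. This does happen for some age-dependent updates (Section 7). We prove that it cannot cause such a slowdown when all stored samples are treated alike.

Our contributions are as follows.

- We define the *refresh gap* $\gamma$ of a problem instance. Every data-oblivious policy within the budget has relaxation time at least of order $\max\{K,1/\gamma\}$ (Theorems 1 and 3).
- We prove that constant admission with $K$-step retention attains this order on every instance (Theorem 2). When $K\gamma$ is small, its convergence exponent is of exact order $\gamma$ (Theorem 3).
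- We show that the affine projection algorithm satisfies the block Kaczmarz guarantee per sample, up to a universal constant. No independence between successive windows is assumed (Corollary 1).
- We give an instance on which the trickle matches the costless oracle of [1] up to a constant, while the burst is slower by a factor of order $K$ (Proposition 1).

## 2 Related Work

### 2.1 Centralized Learning with Reused Data

Taking several steps on each independent batch is known as data echoing, and Agarwal et al. [2] analyze it for convex losses. When each batch is fitted exactly, one obtains block Kaczmarz. Its rate is governed by the smallest eigenvalue of an expected projection [3], for which Dereziński and Rebrova [4] give sharp estimates. These results describe the burst.

Exact fitting of a sliding window is the affine projection algorithm of Ozeki and Umeda [5]. Its standard mean-square analyses use special input models [6] or independence approximations [7]. To our knowledge, no distribution-free bound matching the block rate was available.

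### 2.2 Streaming Federated Learning

Marfoq et al. [8] bound the error of streaming FL through an effective sample size, and Zhao and Liang [1] turn such a bound into an admission and retention policy. The regret in [1] compares upper bounds on the errors of two policies. We compare the errors themselves, for the narrower class of realizable quadratic losses.

### 2.3 Overlapping Windows and Scan Orders

For a nonnegative scalar function $a$ of a sliding window $Z_t$ of $K$ i.i.d. variables, Finner's inequality [9] gives $\mathbb E\prod_{t\le T}a(Z_t)\le(\mathbb E a^K)^{T/K}$. Thus the trickle is never worse than the burst in dimension one. The difficulty in higher dimensions is noncommutativity.

A first-in-first-out buffer is a systematic scan of $K$ slots, and random eviction is a random scan. The general comparisons of Gaitonde and Mossel [10] and Kwon [11] lose a factor of order $K^2$ per update, as does the detectability lemma [12] when the projections do not commute. This loss is attained even by a permutation-symmetric example [11, Section 3.3]. We avoid it by using symmetry together with the independence of the samples. For the opposite direction we use the known quantum union bound [13, 14].

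## 3 Preliminaries

### 3.1 Network Model

There are $M$ clients. Client $m$ has distribution $\mathcal P_m$ and a buffer of $B_m=K\lambda_m$ samples, where $K\ge2$. A *unit* consists of $\lambda_m$ independent samples from $\mathcal P_m$ for each $m$, and $\mu$ denotes its law. In round $t$ the buffers hold $K$ units in $K$ slots, and $Z_t$ denotes this $K$-tuple.

**Admission and dropping.** Round 1 uses $K$ fresh units. In each round $t\ge2$, a policy $\pi$ chooses a set $J_t\subseteq[K]$ of slots and refills them with fresh units. We consider *oblivious* policies, for which $(J_t)$ is independent of the samples. Such a policy may be randomized and may react to exogenous sampling costs.

**Sampling budget.** Let $N(T)=K+\sum_{t=2}^T|J_t|$ count the admitted units. A policy is *feasible* if $\mathbb EN(T)\le K+T-1$ for all $T$. We use four reference policies, of which the first three are feasible.

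| Policy | Refilled slots $J_t$ |
|---|---|
| Constant admission with $K$-step retention, $\pi^{\rm CK}$ | $\{j\}$ with $j\equiv t-1 \pmod K$ |
| Burst admission with $K$-step retention, $\pi^{\rm B}$ | $[K]$ if $t\equiv1\pmod K$, otherwise $\emptyset$ |
| Random eviction, $\pi^{\rm R}$ | one uniform slot, independently in each round |
| Costless oracle, $\pi^{\rm O}$ | $[K]$ |

The policy $\pi^{\rm CK}$ is the limiting operating point of the controller in [1].

### 3.2 Distributed Learning Model

In round $t$, each client starts from $\theta^{(t)}\in\mathbb R^d$ and takes $E$ full-batch gradient steps of size $\eta$ on its buffer. The server averages the results with fixed weights $w_m\ge0$, $\sum_mw_m=1$, to obtain $\theta^{(t+1)}$. The loss is $\ell(\theta;x,y)=\frac12(x^\top\theta-y)^2$. We also allow $E=\infty$, meaning that each client moves to the nearest model that fits its buffer exactly.

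### 3.3 Problem Formulation

Let $F_{\mathcal P}$ be the risk under a target mixture $\mathcal P$ of the client distributions, let $\theta^\star$ minimize it, and put $e_t=\theta^{(t+1)}-\theta^\star$. We measure the worst-case mean squared prediction error
$$
\mathrm{Err}_T(\pi)=\sup_{\|e_0\|=\|v\|=1}\mathbb E\,(v^\top e_T)^2 .
$$
The *relaxation time* and the *convergence exponent* are
$$
\tau(\pi)=K+\inf\{T\ge1:\mathrm{Err}_T(\pi)\le\tfrac14\},\qquad
R(\pi)=\liminf_{T\to\infty}-\tfrac1T\ln \mathrm{Err}_T(\pi).
$$
The additive $K$ accounts for the budget spent on filling the buffer. Our goal is to minimize $\tau(\pi)$ over feasible policies on each given instance.

## 4 Streaming FL Convergence Analysis

In this section, we introduce the quantity that controls convergence and use it to bound the error of every policy from below.

### 4.1 Assumptions

**Assumption 1 (Realizability).** Every sample satisfies $y=x^\top\theta^\star$, and $H=\mathbb E_{\mathcal P}[xx^\top]$ is finite and positive definite.

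**Assumption 2 (Stable local steps).** Either $\eta\|x\|^2\le1$ almost surely, or $E=\infty$.

Let $\widehat H_m(Z)$ be the empirical Hessian of client $m$. Then
$$
e_T=M_Te_0,\qquad M_T=A(Z_T)\cdots A(Z_1),\qquad A(Z)=\sum_m w_m\bigl(I-\eta\widehat H_m(Z)\bigr)^E .
$$
For $E=\infty$, the power is replaced by the orthogonal projection onto $\ker\widehat H_m(Z)$. Our bounds on $M_T$ in Theorems 1–3 use only two properties:
$$
0\preceq A(Z)\preceq I,\qquad A(Z)\text{ is unchanged when the slots are permuted.}\tag{1}
$$
The worst-case expected excess risk over unit $e_0$ lies between $\frac12\lambda_{\min}(H)\mathrm{Err}_T$ and $\frac12\operatorname{tr}(H)\mathrm{Err}_T$. Hence $R(\pi)$ is also the exponent of the excess population risk.

### 4.2 Learning Error Bound

Let $\mathcal H=L^2(\mu^K;\mathbb R^d)$, on which $A$ acts by pointwise multiplication. Call $h\in\mathcal H$ *invariant* if it is unchanged by permutations of the slots, and let $P$ be the orthogonal projection onto invariant functions. Let $Q_J$ integrate out the slots in $J$, and define the positive semidefinite contractions
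$$
G_J=A^{1/2}Q_JA^{1/2}.
$$
We write $Q_j$ and $G_j$ when $J=\{j\}$.

**Definition 1 (Refresh gap).** Set
$$
\gamma=\inf_{h=Ph,\ \|h\|=1}\langle h,(I-G_1)h\rangle,\qquad \tau^\star=\max\{K,1/\gamma\}.
$$

The quantity being minimized equals $\langle h,(I-A)h\rangle+\|(I-Q_1)A^{1/2}h\|^2$. Thus $\gamma$ is small when some buffer-dependent error direction survives training and changes little when one unit is replaced.

**Theorem 1.** *Every oblivious policy satisfies*
$$
\sqrt{\mathrm{Err}_T(\pi)}\ \ge\ \|\mathbb EM_T\|\ \ge\ 1-2\gamma\bigl(K+T+\mathbb EN(T)\bigr).
$$

*Proof.* See Appendix A. ∎

## 5 Constant Admission with K-Step Retention

We next derive a matching upper bound for $\pi^{\rm CK}$. One turnover of its buffer is described by the *sweep operator* $S=G_K\cdots G_1$.

### 5.1 One-Sweep Lyapunov Bound

Let $L=\sum_{j=1}^K(I-G_j)$ and $\psi(x)=x/(x+17)$.

**Lemma 1.** *For every $f\in\mathcal H$,*
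$$
45\langle PSf,\psi(L)PSf\rangle+\|f\|^2-\|PSf\|^2\le400\bigl(\|f\|^2-\|Sf\|^2\bigr).\tag{2}
$$
*Consequently, $\|S\|^2\le1-\min\{K\gamma,1\}/400$.*

*Proof.* See Appendix B. ∎

The proof discards the order of the slots already refilled, by averaging over their permutations. A bounded Lyapunov function measures how strongly the averaged state depends on these slots. Its drift pays for the norm lost in the averaging, up to a constant multiple of the norm lost in training. Each step is charged only once, so no factor of $K$ accumulates.

### 5.2 Error Upper Bound

**Theorem 2.** *Under $\pi^{\rm CK}$, for all $T\ge1$ and all unit $e_0$, each of $\|\mathbb EM_T\|$, $\|\mathbb E[e_Te_T^\top]\|_F$ and $\mathrm{Err}_T$ is at most*
$$
\exp\Bigl(-\frac{K}{800\,\tau^\star}\Bigl\lfloor\frac{T-1}{K}\Bigr\rfloor\Bigr).\tag{3}
$$
*In particular, for any $e_0$ the cumulative excess population risk is at most $401\,\tau^\star\|H\|_F\|e_0\|^2$ at every horizon.*

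*Proof.* See Appendix C. ∎

**Remark 1.** Applying Theorem 1 to $\pi^{\rm B}$ with $T=K$ gives
$$
\|\mathbb EA^K\|\ge1-6K\gamma.\tag{4}
$$
Together with (3), this yields a matrix counterpart of Finner's inequality. For every $A$ satisfying (1), sliding windows obey
$$
\bigl\|\mathbb E[A(Z_T)\cdots A(Z_1)]\bigr\|\le\exp\Bigl(-\frac{1-\|\mathbb EA^K\|}{4800}\Bigl\lfloor\frac{T-1}{K}\Bigr\rfloor\Bigr).
$$

## 6 Performance Guarantees

We now combine the two bounds and then specialize them to exact local fitting.

### 6.1 Instance Optimality

**Theorem 3.** *There are universal constants $c,C>0$ such that the following hold on every instance.*

1. *Every feasible oblivious policy has $\tau(\pi)\ge\tau^\star/8$, and $\tau(\pi^{\rm CK})\le1113\,\tau^\star$. Hence $\tau(\pi^{\rm CK})\le C\inf_{\pi\text{ feasible}}\tau(\pi)$.*
2. *For $\pi\in\{\pi^{\rm B},\pi^{\rm R}\}$, we have $R(\pi^{\rm CK})\ge c\min\{R(\pi),1/K\}$.*
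3. *If $K\gamma\le c$, then $c\gamma\le R(\pi^{\rm CK})\le C\gamma$.*

*Proof.* See Appendix D. ∎

### 6.2 The Affine Projection Algorithm

Take $M=1$, $\lambda_1=1$ and $E=\infty$. Then $\pi^{\rm CK}$ is the affine projection algorithm of order $K$, and $\pi^{\rm B}$ is block Kaczmarz. Let $\Pi_n$ project onto the span of $n$ i.i.d. feature vectors, and put $\beta_n=\lambda_{\min}(\mathbb E\Pi_n)$. Block Kaczmarz contracts the mean squared error by a factor of at most $1-\beta_K$ per $K$ samples [3].

**Corollary 1.** *For every feature distribution,*
$$
\frac{K}{2\beta_{2K}}\le\tau^\star\le\frac K{\beta_K},\qquad\text{and hence}\qquad R(\pi^{\rm CK})\ge\frac{\beta_K}{800K}.
$$
*If $x\sim\mathcal N(0,H)$, where $H$ has eigenvalues $s_1\ge\dots\ge s_d$, and $K\ge8$, then*
$$
\tau^\star\le K+4\sum_{j>K/2}s_j/s_d .
$$

*Proof.* See Appendix E. ∎

For comparison, applying Cauchy–Schwarz to $K$ consecutive projections gives only the exponent $\beta_K/K^2$. In the Gaussian case, the bound on $\tau^\star$ does not involve the $\lfloor K/2\rfloor$ largest eigenvalues.

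**Remark 2 (Scope).** The competing policies keep the buffer full, refill whole units, and do not inspect the data. Their budget is counted in samples. We claim optimality for the relaxation time, and not for the cumulative risk. With label noise or client-specific optima, $M_T$ still propagates the difference between two runs on the same data. The theorems then describe how quickly the initialization is forgotten, but not the error floor.

## 7 Analytical Examples

The first example shows that the comparison with the burst has no converse.

**Proposition 1.** *For every $K\ge3$, there is an instance with $M=1$ and $E=\infty$ on which*
$$
R(\pi^{\rm CK})\ge\tfrac1{27}R(\pi^{\rm O}),\qquad R(\pi^{\rm CK})\ge\tfrac K{27}R(\pi^{\rm B})>0 .
$$

The second shows that permutation invariance cannot be dropped from (1).

**Proposition 2.** *For every $K\ge7$, there is a $2\times2$ orthogonal projection $A$, depending on the stored units in their order of admission, for which $R(\pi^{\rm B})\ge1/(2K)$ and $R(\pi^{\rm CK})\le2\pi^2/K^2$.*

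*Proofs.* See Appendix F. ∎

## 8 Conclusion

For realizable least squares, constant admission with $K$-step retention has a relaxation time within a universal factor of every feasible oblivious policy, on every instance. It can also be faster by a factor of order $K$ than a schedule with the same occupancy and reuse counts. Our constants are large and have not been optimized. Finding the best constant and treating nonquadratic losses remain open.

## Appendix A. Proof of Theorem 1

### A.1 Operator representation

Fix a deterministic schedule. Suppose $Y$ depends on the samples admitted through round $t-1$, and $\mathbb E[Y\mid Z_{t-1}]=\varphi(Z_{t-1})$. Since fresh units are independent of the past, $\mathbb E[Y\mid Z_t]=(Q_{J_t}\varphi)(Z_t)$. By induction, for $f\in\mathcal H$ and $T\ge2$,
$$
(G_{J_T}\cdots G_{J_2}f)(Z_T)=\mathbb E\bigl[A^{1/2}(Z_T)A(Z_{T-1})\cdots A(Z_2)A^{1/2}(Z_1)f(Z_1)\,\big|\,Z_T\bigr].\tag{5}
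$$
Regarding $v,e\in\mathbb R^d$ as constant functions, we obtain for $T\ge1$
$$
v^\top\mathbb E[M_T]e=\langle A^{1/2}v,\ G_{J_T}\cdots G_{J_2}A^{1/2}e\rangle.\tag{6}
$$
The $Q_j$ are commuting orthogonal projections, so $I-Q_J\preceq\sum_{j\in J}(I-Q_j)$. Also $I-G_J=(I-A)+A^{1/2}(I-Q_J)A^{1/2}$. Hence every invariant $h$ satisfies
$$
\langle h,(I-G_J)h\rangle\le\max\{1,|J|\}\,\langle h,(I-G_1)h\rangle.\tag{7}
$$

### A.2 Union bound

The next lemma is the quantum union bound for positive contractions [13, 14]; see also [11, Section 5]. We include its short proof.

**Lemma 2.** *If $0\preceq X_i\preceq I$ and $\|h\|=1$, then $\langle h,X_n\cdots X_1h\rangle\ge1-2\sigma$, where $\sigma=\sum_i\langle h,(I-X_i)h\rangle$.*

*Proof.* Put $h_0=h$, $h_i=X_ih_{i-1}$ and $x=\langle h,h_n\rangle$. By Cauchy–Schwarz and $I-X_i\preceq I-X_i^2$,
$$
1-x=\sum_i\langle h,(I-X_i)h_{i-1}\rangle\le\sqrt{\sigma(1-\|h_n\|^2)}\le\sqrt{\sigma(1-x^2)}\le\sqrt{2\sigma(1-x)}.\qquad∎
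$$

### A.3 Proof of the theorem

Fix $\gamma'>\gamma$ and an invariant unit $h$ with $\langle h,(I-G_1)h\rangle\le\gamma'$. Put $v=\mathbb E[A^{1/2}h]$, so that $\|v\|\le1$ and $A^{1/2}v=G_{[K]}h$. Conditionally on the schedule, (6), (7) and Lemma 2 give
$$
v^\top\mathbb E[M_T]v=\langle h,G_{[K]}G_{J_T}\cdots G_{J_2}G_{[K]}h\rangle\ge1-2\gamma'\bigl(K+T+N(T)\bigr).
$$
The vector $v$ does not depend on the schedule. Average over the schedule and let $\gamma'\downarrow\gamma$. Finally, $\mathrm{Err}_T\ge\|\mathbb EM_T\|^2$ by Jensen's inequality. ∎

## Appendix B. Proof of Lemma 1

### B.1 Dilation

We use the standard dilation of a positive contraction to a projection. Identify $\mathcal H$ with a closed subspace of $\mathcal W=\mathcal H\oplus\mathcal H$ through the isometry
$$
f\mapsto\bigl(A^{1/2}f,\ (I-A)^{1/2}f\bigr).
$$
Let $\Pi$ be the orthogonal projection onto this subspace. Permutations of the slots act on both summands, and they commute with $\Pi$ by (1).

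The operators $D_j=(I-Q_j)\oplus I$ are commuting orthogonal projections on $\mathcal W$, and $G_j=\Pi(I-D_j)$ on the embedded subspace. Define
$$
\mathcal N_j=\sum_{i\le j}D_i,\qquad L_j=\Pi\mathcal N_j|_{\mathcal H},\qquad \Psi_j=\psi(L_j),
$$
so that $\Psi_0=0$ and $L_K=L$. Let $P_j$ average over permutations of slots $1,\dots,j$, with $P_0=I$. It commutes with $\Pi$, $\mathcal N_j$, $\Psi_j$, and every $D_i$ with $i>j$. We need three facts.

**(F1)** If $P_jg=g$, then $\langle g,\mathcal N_jg\rangle=j\|D_jg\|^2$. This follows from symmetry.

**(F2)** If $P_jg=0$, then $\|g\|^2\le18\langle g,\psi(\mathcal N_j)g\rangle$. Indeed, elements of $\ker\mathcal N_j$ do not depend on slots $1,\dots,j$, so they are fixed by $P_j$ and are orthogonal to $g$. The rest of the spectrum of $\mathcal N_j$ consists of positive integers, and $\psi(1)=1/18$.

**(F3)** If $g\in\mathcal H$, then $\langle g,\psi(\mathcal N_j)g\rangle\le\langle g,\Psi_jg\rangle$. This is a case of the operator Jensen inequality. The two sides are the minima of $\|g-y\|^2+\langle y,\mathcal N_jy\rangle/17$ over $y\in\mathcal W$ and over $y\in\mathcal H$, respectively.

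### B.2 Lyapunov function

Let $f_0=f$, $f_j=G_jf_{j-1}$, and $k_j=P_jf_j$. Since $P_j=P_jP_{j-1}$ and $P_{j-1}$ commutes with $G_j$, we have $k_j=P_jG_jk_{j-1}$. Put $\varepsilon_j=\|D_jk_{j-1}\|$. Then
$$
\varepsilon_j^2=\|P_{j-1}D_jf_{j-1}\|^2\le\|D_jf_{j-1}\|^2\le\|f_{j-1}\|^2-\|f_j\|^2.\tag{8}
$$
Define
$$
\Phi_j=45\langle k_j,\Psi_jk_j\rangle-\|k_j\|^2 .
$$
The left side of (2) equals $\Phi_K-\Phi_0$. By (8), it suffices to prove $\Phi_j-\Phi_{j-1}\le400\,\varepsilon_j^2$.

### B.3 One-step drift

Fix $j$, and abbreviate $\mathcal N=\mathcal N_j$, $\Psi=\Psi_j$, $\varepsilon=\varepsilon_j$ and $k=k_{j-1}$. Set
$$
h=P_jk,\qquad u=k-h,\qquad r=D_jk,\qquad a=\langle u,\Psi u\rangle^{1/2}.
$$
Both $h$ and $u$ lie in $\mathcal H$, and $\|r\|=\varepsilon$. By (F2), (F3) and $\Psi^2\preceq\Psi$,
$$
\|\psi(\mathcal N)^{1/2}u\|\le a,\qquad \|u\|^2\le18a^2,\qquad\|\Psi u\|\le a.\tag{9}
$$

**Step 1: the averaged part.** We claim that
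$$
\|D_j\Psi h\|\le a+\varepsilon.\tag{10}
$$
Since $x\psi(x)^2\le x\psi(x)=x-17\psi(x)$ for $x\ge0$, facts (F1) and (F3) give
$$
\begin{aligned}
j\|D_j\Psi h\|^2=\langle h,L_j\Psi^2h\rangle
&\le\langle h,L_jh\rangle-17\langle h,\Psi h\rangle\\
&\le\langle h,\mathcal Nh\rangle-17\langle h,\psi(\mathcal N)h\rangle\\
&=\langle h,\mathcal N\psi(\mathcal N)h\rangle=j\|D_j\psi(\mathcal N)^{1/2}h\|^2 .
\end{aligned}
$$
Because $D_j$ commutes with $\mathcal N$,
$$
D_j\psi(\mathcal N)^{1/2}h=\psi(\mathcal N)^{1/2}r-D_j\psi(\mathcal N)^{1/2}u .
$$
By (9), this vector has norm at most $\varepsilon+a$, which proves (10).

**Step 2: the change of the quadratic form.** Let $Y_i=I-\Psi_i=(I+L_i/17)^{-1}$ and $\Delta=(L_j-L_{j-1})/17$, so that $0\preceq\Delta\preceq I/17$. Applying the resolvent identity twice gives
$$
\Psi_j-\Psi_{j-1}=Y_j(\Delta+\Delta Y_{j-1}\Delta)Y_j\preceq\tfrac{18}{17}Y_j\Delta Y_j .
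$$
By (9) and (10), the vector $D_jY_jk=r-D_j\Psi h-D_j\Psi u$ has norm at most $2(a+\varepsilon)$. Therefore
$$
\langle k,(\Psi_j-\Psi_{j-1})k\rangle\le\tfrac{18}{289}\|D_jY_jk\|^2\le\tfrac14(a+\varepsilon)^2.\tag{11}
$$

**Step 3: the change of the state.** We have $k_j=h-w$, where $w=P_j\Pi r$ and $\|w\|\le\varepsilon$. Since $\Psi$ commutes with $P_j$,
$$
\langle h,\Psi h\rangle=\langle k,\Psi k\rangle-a^2,\qquad\langle\Psi h,w\rangle=\langle D_j\Psi h,r\rangle .
$$
Expanding $\langle h-w,\Psi(h-w)\rangle$ and using (10) and (11), we get
$$
\langle k_j,\Psi_jk_j\rangle-\langle k,\Psi_{j-1}k\rangle
\le\tfrac14(a+\varepsilon)^2-a^2+2(a+\varepsilon)\varepsilon+\varepsilon^2
=-\tfrac34a^2+\tfrac52a\varepsilon+\tfrac{13}4\varepsilon^2 .
$$
Similarly, $\langle h,w\rangle=\langle h,r\rangle=\varepsilon^2-\langle u,r\rangle$. By (9),
$$
\|k\|^2-\|k_j\|^2\le\|u\|^2+2\langle h,w\rangle\le18a^2+9a\varepsilon+2\varepsilon^2 .
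$$
Combining the last two displays and maximizing over $a$ yields
$$
\Phi_j-\Phi_{j-1}\le-15.75\,a^2+121.5\,a\varepsilon+148.25\,\varepsilon^2\le383\,\varepsilon^2 .
$$
This proves (2).

Finally, $L$ commutes with $P$, and $L\succeq K\gamma I$ on invariant functions. Since $45\psi(x)\ge\min\{x,1\}$, the left side of (2) is at least $\min\{K\gamma,1\}\|f\|^2$. The bound on $\|S\|$ follows. ∎

## Appendix C. Proof of Theorem 2

Under $\pi^{\rm CK}$, the product in (6) contains $\lfloor(T-1)/K\rfloor$ complete sweeps, and its remaining factors are contractions. Since $\min\{K\gamma,1\}=K/\tau^\star$, Lemma 1 bounds $\|\mathbb EM_T\|$ by (3).

The function $A\otimes A$ also satisfies (1). Since $P$ commutes with $A$,
$$
1-\gamma(A)=\|Q_1A^{1/2}P\|^2=\|Q_1PAPQ_1\| ,
$$
which is nondecreasing in $A$ for the positive semidefinite order. From $A\otimes A\preceq A\otimes I$ we get $\gamma(A\otimes A)\ge\gamma(A\otimes I)=\gamma(A)$. Hence (3) also bounds $\|\mathbb E[M_T\otimes M_T]\|$. Applying this operator to $e_0\otimes e_0$ bounds $\|\mathbb E[e_Te_T^\top]\|_F$, and therefore $\mathrm{Err}_T$.

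The expected excess risk after round $t$ is at most $\frac12\|H\|_F\|\mathbb E[e_te_t^\top]\|_F$. The sum of (3) over $T\ge1$ is at most $K+800\tau^\star$. Adding the initial term gives the cumulative bound. ∎

## Appendix D. Proof of Theorem 3

**Part 1.** For a feasible policy, Theorem 1 gives $\sqrt{\mathrm{Err}_T}\ge1-4\gamma(K+T)$. Thus $\tau(\pi)\ge1/(8\gamma)$, and $\tau(\pi)\ge K$ by definition. By (3),
$$
\tau(\pi^{\rm CK})\le2K+1+800\tau^\star\ln4\le1113\,\tau^\star .
$$

**Part 2.** By (3), $R(\pi^{\rm CK})\ge1/(800\tau^\star)$. This settles the case $K\gamma\ge1/12$. Otherwise $\tau^\star=1/\gamma$, and it suffices to show $R(\pi)\le24\gamma$ for both policies.

For $\pi^{\rm B}$, the matrix $\mathbb EM_{nK}=(\mathbb EA^K)^n$ is a power of a symmetric matrix. Hence (4) gives $R(\pi^{\rm B})\le-\frac2K\ln(1-6K\gamma)\le24\gamma$.

For $\pi^{\rm R}$, let $\bar G=I-L/K\succeq0$. On invariant functions, the top of its spectrum is $1-\gamma$. Fix $\gamma'\in(\gamma,1/(2K))$, and choose an invariant unit $h$ in the spectral subspace of $\bar G$ for $[1-\gamma',1]$. By (7), the function $g=G_{[K]}h$ satisfies $\langle h,g\rangle\ge1/2$. With $v=\mathbb E[A^{1/2}h]$, averaging (6) over the schedule gives
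$$
v^\top\mathbb E[M_T]v=\langle g,\bar G^{T-1}g\rangle\ge\tfrac14(1-\gamma')^{T-1}.
$$
Hence $R(\pi^{\rm R})\le-2\ln(1-\gamma)\le4\gamma$.

**Part 3.** Only the upper bound remains. Assume $K\gamma\le10^{-8}$. We locate a real point of the spectrum of $S$ near $1$.

Let $\Gamma$ reverse the order of the slots, and let $\mathcal H_\pm$ be its eigenspaces for $\pm1$. Since $\Gamma S\Gamma=S^*$, on $\mathcal H_+\oplus\mathcal H_-$ we have
$$
S=\begin{pmatrix}S_+&-X^*\\X&S_-\end{pmatrix},\qquad S_\pm\text{ self-adjoint}.
$$
For a unit $f\in\mathcal H_-$ we have $Pf=0$. With $\delta=1-\|Sf\|^2$, inequality (2) gives
$$
\langle f,Sf\rangle^2\le\|(I-P)Sf\|^2\le\min\{399\delta,\,1-\delta\}\le\tfrac{399}{400}.
$$
Thus $S_-\preceq(1-\frac1{800})I$. For $\rho\in[1-\frac1{1600},1]$, it follows that $0\preceq(\rho I-S_-)^{-1}\preceq1600I$. On this interval, $\rho I-S$ is invertible exactly when its Schur complement
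$$
F(\rho)=\rho I-S_++X^*(\rho I-S_-)^{-1}X
$$
is invertible. The operator $F(\rho)$ is self-adjoint and norm-continuous in $\rho$, and $F(1)\succeq0$.

Fix $\gamma'>\gamma$ with $K\gamma'\le2\cdot10^{-8}$, and an invariant unit $h$ with $\langle h,(I-G_1)h\rangle\le\gamma'$. Lemma 2 gives $\langle h,Sh\rangle\ge1-2K\gamma'$, so $\|Xh\|^2\le1-\langle h,Sh\rangle^2\le4K\gamma'$. The point $\rho_0=1-6402K\gamma'$ lies in the interval above, and $\langle h,F(\rho_0)h\rangle\le0$. By continuity, the bottom of the spectrum of $F(\rho)$ equals zero for some $\rho\in[\rho_0,1]$. This $\rho$ belongs to the spectrum of $S$, so $\|S^n\|\ge\rho_0^n$ for all $n$.

Now use (5) with $T=nK+1$ and $n\ge2$. The product $A(Z_{nK})\cdots A(Z_{K+1})$ is independent of $Z_1$ and has the law of $M_{(n-1)K}$. All other matrix factors are contractions, so
$$
\rho_0^{2n}\le\|S^n\|^2\le\mathbb E\|M_{(n-1)K}\|_F^2\le d^2\,\mathrm{Err}_{(n-1)K}(\pi^{\rm CK}).
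$$
Therefore $R(\pi^{\rm CK})\le-\frac2K\ln\rho_0\le13000\gamma'$. Let $\gamma'\downarrow\gamma$. ∎

## Appendix E. Proof of Corollary 1

**Upper bound on $\tau^\star$.** Here $A=I-\Pi_K$, so $\|G_{[K]}\|=\|\mathbb EA\|=1-\beta_K$. Inequality (7) gives $\beta_K\le K\gamma$, and hence $\tau^\star\le K/\beta_K$.

**Lower bound on $\tau^\star$.** Write $\beta=\beta_{2K}$. Since $\tau^\star\ge K$, we may assume $\beta\le1/2$. Let $v$ be a unit eigenvector of $\mathbb E\Pi_{2K}$ for $\beta$, and put
$$
g=(I-\Pi_{2K})v,\qquad h=\mathbb E[g\mid x_1,\dots,x_K].
$$
Then $g$ has mean $(1-\beta)v$ and total variance $\beta(1-\beta)$. The function $h$ is invariant, satisfies $\|h\|\ge1-\beta$, and is pointwise orthogonal to $x_1,\dots,x_K$. In particular, $Ah=h$.

Let $V_k$ be the squared norm of the degree-$k$ part of the Hoeffding decomposition of $g$. By symmetry, it is shared equally among the $k$-subsets of $[2K]$. Therefore
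$$
K\langle h,(I-G_1)h\rangle=\sum_{j\le K}\|(I-Q_j)h\|^2=\sum_{k=1}^Kk\frac{\binom Kk}{\binom{2K}k}V_k\le\sum_{k\ge1}k2^{-k}V_k\le\frac{\beta(1-\beta)}2 .
$$
Hence $K\gamma\le\beta/(2-2\beta)\le\beta$, which proves the bound.

**Gaussian features.** Estimates of this type for $\beta_K$ are known [4]; we give a direct argument. Work in the eigenbasis of $H$, where $\mathbb E\Pi_K$ is diagonal by sign symmetry. The $d\times K$ data matrix has rows $\sqrt{s_j}\,g_j^\top$, with independent standard Gaussian $g_j\in\mathbb R^K$.

Fix $i$. Let $b$ be the normalized projection of $g_i$ onto the orthogonal complement of $\{g_j:j\le K/2,\ j\ne i\}$. The vector $(\sqrt{s_j}\,g_j^\top b)_j$ lies in the range of $\Pi_K$, so
$$
\frac1{(\Pi_K)_{ii}}\le1+\frac{\sum_{j>K/2,\,j\ne i}s_j(g_j^\top b)^2}{s_i(g_i^\top b)^2}.
$$
The vectors $g_j$ in the numerator are independent of $(b,g_i)$. The variable $(g_i^\top b)^2$ is chi-squared with at least $K/2$ degrees of freedom, so its reciprocal has mean at most $1/(K/2-2)\le4/K$. Taking expectations and applying Jensen's inequality gives $K/\beta_K\le K+4\sum_{j>K/2}s_j/s_d$. ∎

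## Appendix F. Proofs of Propositions 1 and 2

**Proposition 1.** Take $d=K$ and $\lambda_1=1$, and fix a unit vector $v$. Let $u_1,\dots,u_K$ be the vertices of a regular simplex centered at the origin of $v^\perp$. Draw features uniformly from the $K$ linearly independent vectors $u_i+\delta v$, where $\delta>0$.

Call a buffer *complete* if it contains all $K$ vectors. This has probability $p=K!/K^K\le2/9$, and it gives $A=0$. Any $K-1$ of the $u_i$ are linearly independent, so $\Pi_Kv\to0$ on every incomplete buffer as $\delta\to0$. For small $\delta$, we therefore have $p\le\beta_K\le3p/2$. Independence of the batches gives
$$
R(\pi^{\rm O})\le-2\ln(1-\beta_K)\le\frac{9p}2,\qquad 0<R(\pi^{\rm B})\le\frac{9p}{2K}.
$$

Under $\pi^{\rm CK}$, let $W$ count the complete buffers in rounds $1,\dots,K$. Given that $Z_t$ is complete, $Z_{t+j}$ is complete with probability $j!/K^j\le1/K$ for $1\le j<K$. Thus $\mathbb EW=Kp$ and $\mathbb EW^2\le3Kp$, so $\Pr(W>0)\ge Kp/3$. Shifts of this event by multiples of $2K$ rounds are independent. Hence $\mathrm{Err}_T\le(1-Kp/3)^{\lfloor T/(2K)\rfloor}$ and $R(\pi^{\rm CK})\ge p/6$. ∎

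**Proposition 2.** Let the units be independent uniform signs, and let $z_{(i)}$ be the $i$-th newest stored unit, with ties broken by slot. Put
$$
b_i=\sqrt{\tfrac2{K+1}}\,\sin\tfrac{\pi i}{K+1},\qquad \xi=\sum_{i=1}^Kb_iz_{(i)},
$$
and let $A$ project onto $(\cos\xi,\sin\xi)$. Since $\sum_ib_i^2=1$ and $b_i\le1/2$, we have $0\le\mathbb E\cos2\xi=\prod_i\cos2b_i\le e^{-2}$. Also $\mathbb E\sin2\xi=0$, so $\|\mathbb EA\|\le(1+e^{-2})/2<e^{-1/2}$. Each burst multiplies $\mathbb E\|e_t\|^2$ by at most this number, which gives $R(\pi^{\rm B})\ge1/(2K)$.

Under $\pi^{\rm CK}$, the increment $\zeta_t=\xi_t-\xi_{t-1}$ is a sum of independent signs with coefficients $b_i-b_{i-1}$ for $1\le i\le K+1$, where $b_0=b_{K+1}=0$. Hence
$$
|\zeta_t|\le2\max_ib_i\le1,\qquad \mathbb E\zeta_t^2=2-2\cos\tfrac\pi{K+1}\le\pi^2/K^2 .
$$
Using $\cos x\ge e^{-x^2}$ on $[-1,1]$ and Jensen's inequality,
$$
4\,\mathrm{Err}_T\ge\mathbb E\|M_T\|_F^2=\mathbb E\prod_{t=2}^T\cos^2\zeta_t\ge e^{-2\pi^2T/K^2}.
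$$
Thus $R(\pi^{\rm CK})\le2\pi^2/K^2$. ∎
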